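# On Termination of Affine Programs with Disequality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-path programs whose assignments are arbitrary affine maps, possibly singular, and whose guards are polynomial disequalities $g(x)\neq0$. We prove that, over any field of characteristic zero, if such a program has an infinite execution on a given input, then it has one whose sequence of branches is ultimately periodic. For rational coefficients and inputs, termination is therefore Turing equivalent to the Skolem problem, which is its single-path case. The equivalence persists when recursive procedures with local variables and nondeterministic choices of real values are added. Termination of these programs is thus decidable provided that the Skolem problem is, as was announced in December 2026. The class contains reset Petri nets and pushdown vector addition systems, but it is not monotone. Our proof uses algebraic groups and $p$-adic point counting in place of well-quasi-orders.

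## 1 Introduction

A basic question of program verification is which combinations of assignments, tests and control flow have a decidable termination problem. Most positive answers concern loops with a single path [3, 24]. With several paths, affine assignments together with the tests $x=0$ and $x\ne0$ already simulate counter machines.

Li, Zhan, Chen, Lu, Wu and Katoen [20] showed that decidability returns when only the first kind of test is kept. For a multi-path polynomial program with equality guards, the inputs that survive $n$ iterations form a descending chain of algebraic sets, and this chain stabilizes. They also showed that every non-terminating input has a *lasso*, that is, an infinite path of the form $\sigma_0\sigma_1^\omega$. They pointed out that admitting disequalities may destroy decidability.

This leaves the opposite restriction, in which only the second kind of test is kept. The surviving inputs then form a descending chain of open sets, which need not stabilize: consider **while** $x\neq0$ **do** $x:=x-1$. For a single affine path, termination on a given input is the Skolem problem, which asks whether a linear recurrence sequence has a zero. With several paths, one asks whether *every* infinite product of given matrices eventually moves a given vector into a given hypersurface. The existence of *some* such product is undecidable (see [19]), so one might expect branching to be fatal here too.

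In this article we show that, for affine assignments, the multi-path problem reduces to the single-path one. We assume neither invertibility nor commutativity, and we impose no condition on eigenvalues. Our contributions are as follows.

- Over any field of characteristic zero, every non-terminating input of a multi-path affine program with polynomial disequality guards has a lasso. Over a finitely generated field this holds even with infinitely many branches (Theorem 6.1).
- For rational coefficients and a rational input, termination of these programs is Turing equivalent to the Skolem problem (Theorem 6.9).
- The same equivalence holds with recursion, local variables and nondeterministic real assignments. In particular, termination on all real inputs reduces to the Skolem problem (Theorem 7.2).

These three results are unconditional. Proofs that the Skolem problem is decidable have recently been posted [2, 15]. We have not verified them, and we use them only to pass from Turing equivalence to decidability.

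The key idea is to exchange singularity for infinitely many branches. From one infinite execution we extract infinitely many program fragments that act invertibly on a common subspace. In the group they generate, a guard can be bypassed except along *walls*, which behave like the zero level of a counter. Each fragment has finitely many walls, but using more fragments creates new ones. We overcome this by steering the execution in finitely many stages, at increasing scales, until it can move away from all relevant walls forever.

### 1.1 Related work

Tiwari [24] decided termination of single-path linear loops over the reals, and later developments are surveyed in [3]. Multi-path polynomial programs with inequality guards were shown to be undecidable by Bradley et al. [8]. Dong [10] treats a termination question for several commuting matrices. Searching for lassos is a standard, in general incomplete, method of proving non-termination [12]. For our class, lassos always exist.

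The closest results that we know concern counter systems, in which a decrement is guarded by $x\ne0$. Termination is decidable for reset Petri nets [11] and for pushdown vector addition systems [18]. Both proofs rest on monotonicity, which fails for a guard such as $x\neq y$. Almagor et al. [1] allow disequality tests on a single counter. Li and Ying [19] relate reachability for unitary updates to the Skolem problem, and prove undecidability when equalities and disequalities are mixed.

Müller-Olm and Seidl [21] compute polynomial invariants of bounded degree in the presence of disequality guards. Hrushovski et al. [14] compute all polynomial invariants of unguarded affine programs. The latter is impossible for our class, since it would decide boundedness of reset nets, which is undecidable [11].

Several of our tools are borrowed. Passing to products of minimal rank is standard for matrix semigroups (compare [14]). The $p$-adic interpolation of powers is Skolem's method. Our counting argument adapts the determinant method of Bombieri and Pila [5] and Heath-Brown [13], using Weierstrass division in the manner of Binyamini and Novikov [4]. The Lie bracket argument follows accessibility proofs in control theory [16].

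Section 2 gives an example and Section 3 collects known facts. Section 4 constructs paths in a matrix group that avoid the zeros of a polynomial. Section 5 defines the programs, Section 6 proves the main results, and Section 7 extends them. Section 8 concludes.

## 2 An overview example

Consider the following program with input $(x,y,z)=(9,4,0)$.

$$
\begin{array}{llll}
\textbf{do} & a: & (z-y)(x-y^2)\neq0 &\longrightarrow\ (x,z):=(x+1,\,z+1)\\
\ \parallel & b: & z(x-2y)\neq0 &\longrightarrow\ (y,z):=(y+1,\,0)\\
\textbf{od}
\end{array}
$$

It has the aperiodic infinite path $a^4b\,a^5b\,a^6b\cdots$. The main objects of our proof are already visible.

1. The assignment of $b$ is singular. However, each word $c_n=a^nb$ with $n\ge1$ acts invertibly on the plane $z=0$, as translation by $(n,1)$.
2. The word $c_n$ is blocked on the lines $y=i$ and the parabolas $x+i=y^2$ for $0\le i<n$, and on the line $x+n=2y$. Longer words bring more obstacles.
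3. The lines are walls. For example, $c_1$ lowers $x+1-2y$ by exactly one. So $c_1^\omega$ is eventually blocked from every point at which the path above visits the plane.
4. The parabolas are not walls. Their integer points are sparse, and a path can pass between them.
5. The direction of $c_2$ approaches no wall of $c_2$, and indeed $(a^2b)^\omega$ is a lasso.

In general the group is neither commutative nor finitely generated, and a suitable direction must be found together with a suitable starting point.

## 3 Preliminaries

All fields of coefficients have characteristic zero. We write $[R]=\{1,\dots,R\}$, and "almost all" means "all but finitely many". The rank of an abelian group $A$ is $\dim_{\mathbb Q}A\otimes\mathbb Q$.

### 3.1 Linear recurrences

The *Skolem problem* asks whether a given linear recurrence sequence over $\mathbb Q$ has a zero term.

**Theorem 3.1 (Skolem–Mahler–Lech [17]).** Let $\eta_1,\dots,\eta_m$ be nonzero, with no $\eta_i/\eta_j$ ($i\ne j$) a root of unity. If the polynomials $P_i$ are not all zero, then $\sum_iP_i(n)\eta_i^n=0$ has finitely many solutions $n\in\mathbb Z$.

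We also use the fact that distinct multiplicative characters of an abelian group are linearly independent over the functions that are polynomials in additive characters. Indeed, the summands lie in different generalized joint eigenspaces of the translation operators.

### 3.2 Fields and algebraic groups

**Theorem 3.2.** Let $K$ be a finitely generated field.

1. For any finite subset of $K^*$, there are infinitely many primes $p$ with an embedding $K\to\mathbb Q_p$ that maps this subset into $\mathbb Z_p^*$.
2. For fixed $n$, the finite subgroups of $\mathrm{GL}_n(K)$ have bounded order.
3. Every subgroup of $K^*$ of finite rank is finitely generated.

Part 1 is due to Cassels [9]. Part 2 follows, since for odd $p$ a finite subgroup of $\mathrm{GL}_n(\mathbb Q_p)$ embeds in $\mathrm{GL}_n(\mathbb F_p)$. For part 3, let $K_0$ be the number field of algebraic elements of $K$, and let $U$ be its finitely generated group of units. Then $K^*/K_0^*$ and $K_0^*/U$ embed in free abelian groups of divisors.

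Algebraic groups are linear and are taken over $\bar K$, with the Zariski topology. We use the following standard facts [6]. A closed submonoid is a subgroup. Quotients by closed normal subgroups are linear, and quotient maps are open. A connected group $H$ is irreducible. If $\Delta$ is a dense subgroup of such an $H$, then its subgroups of finite index are dense, and $[\Delta,\Delta]$ is dense in the closed connected group $[H,H]$. A connected commutative group is a product of copies of $\mathbb G_a$ and $\mathbb G_m$.

### 3.3 Power series and integer points

Let $p$ be an odd prime. The *Tate algebra* $T_k$ consists of the power series over $\mathbb Q_p$ in $n=(n_1,\dots,n_k)$ whose coefficients tend to zero [7, Chapter 5]. It is a Noetherian domain. A nonzero element vanishes on no nonempty open subset of $\mathbb Z_p^k$. An element that vanishes on a nonempty open part of a hyperplane in $\mathbb Z_p^k$ is divisible by the equation of that hyperplane, which is a prime element.

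Scale a nonzero $F\in T_k$ so that its largest coefficients are units, and reduce it modulo $p$. The result is a polynomial, whose degree we denote by $\operatorname{rdeg}F$. This degree is additive on products.

Suppose that the reduction is a constant multiple of a polynomial that is monic of degree $e$ in $n_k$. *Weierstrass division* then shows that each Tate series over $\mathbb Z_p$ is congruent modulo $F$ to some $\sum_{i<e}n_k^iG_i(n_1,\dots,n_{k-1})$, with Tate series $G_i$ over $\mathbb Z_p$. For $k=1$, *Strassman's theorem* says that $F$ has at most $\operatorname{rdeg}F$ zeros in $\mathbb Z_p$.

**Theorem 3.3 (Pila [22]).** A polynomial in $k\geq2$ variables that is irreducible over $\mathbb Q$ and has degree $D\ge2$ has $O_{k,D,\varepsilon}(R^{k-3/2+\varepsilon})$ zeros in $[R]^k$, uniformly in its coefficients.

Pila treats absolutely irreducible polynomials. Otherwise the integer zeros lie on the intersection of two conjugate factors, and there are $O_{k,D}(R^{k-2})$ of them.

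## 4 Avoiding the zeros of polynomials in a matrix group

Throughout this section, $V_1,\dots,V_t\in\mathrm{GL}_r(\mathbb Z_p)$ are congruent to the identity modulo $p^2$, and $\Delta$ is the group they generate.

**Definition 4.1 (Wall).** Let $f$ be a polynomial in the entries of an $r\times r$ matrix. A *wall* of $f$ is a coset $\delta\ker\lambda$ on which $f$ vanishes, where $\delta\in\Delta$ and $\lambda\colon\Delta\to\mathbb Z$ is a nonzero homomorphism.

**Theorem 4.2.** For every $q$ there is an $L$ with the following property. Let $f_1,f_2,\dots$ be at most $q$ polynomials over $\mathbb Q_p$ of degree at most $q$. Suppose that none of them vanishes at any product of at most $L$ of the $V_i$, including the empty product. Then there is an ultimately periodic sequence $i_1,i_2,\dots$ such that, for all $j$ and all $n\ge0$, the product $V_{i_1}\cdots V_{i_n}$ is a zero of $f_j$ only if it lies on a wall of $f_j$.

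The proof has three steps:

1. The integer zeros of an exponential polynomial are sparse outside hyperplanes.
2. For products $V_1^{n_1}V_2^{n_2}\cdots$ with enough factors, all such hyperplanes come from walls.
3. Sparse zeros can be avoided by a strategy with finite memory.

### 4.1 Counting zeros

Let $\mathcal E_N$ be the class of Tate series
$$E(n)=u\,\exp\big(p^2(n_1Q_1+\dots+n_kQ_k)\big)\,u',$$
where the $Q_i$ are commuting $N\times N$ matrices over $\mathbb Z_p$, and $u,u'$ are a row and a column vector over $\mathbb Q_p$. This class is closed under partial derivatives and under affine substitutions with coefficients in $\mathbb Z_p$.

**Lemma 4.3.** A nonzero $E\in\mathcal E_N$ in $k$ variables satisfies $\operatorname{rdeg}E\le2kN$ and has at most $2kNR^{k-1}$ zeros in $[R]^k$.

*Proof.* The coefficient of $n^\beta$ is $p^{2|\beta|}uQ^\beta u'/\beta!$. By the Cayley–Hamilton theorem, the maximum $\mu$ of $|uQ^\beta u'|_p$ is attained with all $\beta_i<N$. Hence some coefficient has absolute value at least $\mu p^{-2kN}$. The coefficient of $n^\beta$ has absolute value at most $\mu p^{-|\beta|}$, which gives the first claim.

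For $k=1$ the second claim is Strassman's theorem. For $k>1$, restrict $E$ to a line parallel to the last axis on which it is nonzero. This shows that $E(\cdot,n_k)$ vanishes identically for at most $2N$ values of $n_k$. Apply induction to the other values. ∎

A *lattice hyperplane* is a set $\{n\in\mathbb Z_p^k:\alpha\cdot n=c\}$, with $\alpha\in\mathbb Z^k\setminus\{0\}$, that contains a point of $\mathbb Z^k$.

**Proposition 4.4.** Let $k\ge2$. Suppose that $F\in T_k$ divides a nonzero $E\in\mathcal E_N$ and vanishes identically on no lattice hyperplane. Then $F$ has $O_{p,k,N}(R^{k-5/4})$ zeros in $[R]^k$.

*Proof.* We have $\operatorname{rdeg}F\le2kN$, and we may assume $\operatorname{rdeg}F>0$, since otherwise there are no zeros. For $i<k$, replace the variable $n_i$ by $y_i=n_i-n_k^{(2kN+1)^i}$. The reduction of $F$ becomes a constant multiple of a monic polynomial in $n_k$ of degree at most $e=(2kN+1)^k$. By Weierstrass division, on the zeros of $F$ every monomial satisfies
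$$n^\beta=\sum_{i<e}n_k^i\,G_{\beta,i}(y),\tag{4.1}$$
where the $G_{\beta,i}$ are Tate series over $\mathbb Z_p$.

For an integer $D$, put $M=\binom{D+k}{k}$, and let $l$ be the largest integer with $e\,l^{k-1}\le M/2$. Since $l/D\to\infty$, we can fix $D$, depending only on $k$ and $N$, with $l\ge16(k-1)D$. Let $\nu$ be least with $p^\nu>(MR^D)^{2/l}$. Partition the zeros in $[R]^k$ according to $y \bmod p^\nu$. There are at most $p^{\nu(k-1)}=O(R^{1/8})$ classes.

Take $M$ points of one class, and form the $M\times M$ matrix of the values of all monomials of degree at most $D$ at these points. Write $y=y^0+p^\nu z$. Modulo $p^{\nu l}$, each $G_{\beta,i}$ is a polynomial in $z$ of degree less than $l$. By (4.1), the matrix is therefore congruent modulo $p^{\nu l}$ to a matrix over $\mathbb Z_p$ of rank at most $e\,l^{k-1}\le M/2$. Its determinant is thus divisible by a power of $p$ that is at least
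$$p^{\nu lM/2}>M!\,R^{DM}.$$
The determinant is an integer of absolute value at most $M!\,R^{DM}$, so it is zero. Consequently each class lies in the zero set of a nonzero rational polynomial of degree at most $D$.

Factor this polynomial over $\mathbb Q$. By Theorem 3.3, a nonlinear factor has $O(R^{k-11/8})$ zeros in $[R]^k$.

A linear factor with an integer zero defines a lattice hyperplane $P$. Choose $i$ with $|\alpha_i|_p$ maximal. Then $P$ has an equation $\ell=0$, where $\ell$ is $n_i$ minus a $\mathbb Z_p$-affine function of the other variables. Write $E=\ell^jE_1$ with $\ell\nmid E_1$. As $\ell$ is prime and does not divide $F$, we have $F\mid E_1$. Moreover $j!\,E_1|_P=(\partial_i^jE)|_P$ is a nonzero member of $\mathcal E_N$ in $k-1$ variables. By Lemma 4.3, $F$ has $O(R^{k-2})$ zeros in $P\cap[R]^k$.

The total is $O(R^{1/8}R^{k-11/8})=O(R^{k-5/4})$. ∎

### 4.2 From hyperplanes to walls

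Put $X_i=\log V_i$, and read the indices of $V_i$ and $X_i$ modulo $t$. Let $\mathfrak g$ be the Lie algebra over $\mathbb Q_p$ generated by the $X_i$. Put $\mathfrak g'=[\mathfrak g,\mathfrak g]$ and $\Lambda=\mathfrak g\cap p^2\mathbb Z_p^{r\times r}$. By the Campbell–Hausdorff formula, $G=\exp\Lambda$ is a compact group containing $\Delta$, and
$$\log(gh)\equiv\log g+\log h\pmod{\mathfrak g'}.\tag{4.2}$$

Call a function on $G$ *analytic* if it is a Tate series in the coordinates of $\log g$ with respect to a $\mathbb Z_p$-basis of $\Lambda$. Polynomials in the entries of $g$ are analytic.

A *wall factor* is a function $\lambda(\log g)-c$ that has a zero in $G$, where $\lambda$ is a nonzero linear form on $\mathfrak g$ that vanishes on $\mathfrak g'$ and takes integer values on the $X_i$. By (4.2), $\lambda\circ\log$ restricts to a nonzero homomorphism $\Delta\to\mathbb Z$. Wall factors are not units, and the Tate algebra is Noetherian. Hence every nonzero analytic $f$ is a product of finitely many wall factors and a function $\tilde f$ that no wall factor divides.

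Let $D=\dim\mathfrak g$ and $k=2(D+2)(D+1)t+1$. For $h\in G$ and an index $i$, define
$$\Phi_{h,i}(n)=h\exp(n_1X_{i+1})\cdots\exp(n_kX_{i+k}),\qquad n\in\mathbb Z_p^k.$$
Since $\Lambda$ is a direct summand of $p^2\mathbb Z_p^{r\times r}$, the coordinates of $\log\Phi_{h,i}$ are Tate series over $\mathbb Z_p$. So $f\circ\Phi_{h,i}\in T_k$ for every analytic $f$.

**Lemma 4.5.** If $f\neq0$ is analytic and $f\circ\Phi_{h,i}$ vanishes on a lattice hyperplane $P$, then a wall factor divides $f$.

*Proof.* Renumber so that $i=0$, write $\Phi=\Phi_{h,0}$, and let $P$ be given by $\alpha\cdot n=c$. Put
$$g_j=\exp(n_1X_1)\cdots\exp(n_jX_j),\qquad Y_j=g_{j-1}X_jg_{j-1}^{-1},\qquad \hat Y_j=(Y_j,\alpha_j)\in\mathfrak g\oplus\mathbb Q_p.$$
Then $(\partial_jg_k)g_k^{-1}=Y_j$, and $Y_j\equiv X_j$ modulo $\mathfrak g'$. We first show that, at some point of $P$, the span of the $\hat Y_j$ contains $\mathfrak g'\oplus0$.

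Choose an interval $J$ of $(D+2)(D+1)t$ indices that omits some index $j$ with $\alpha_j\ne0$. The projection of $P$ to $\mathbb Z_p^J$ then contains a nonempty open set. Let $U_j$ be the span of the $\hat Y_l$ with $l\in J$ and $l\le j$. Coordinates before $J$ only conjugate $U_j$, so $\dim U_j$ depends only on the coordinates in $J$. It takes its maximal value outside the zero set of a nonzero Tate series. Hence at some $n^*\in P$ all these dimensions are maximal.

The dimensions are at most $D+1$. Therefore $J$ contains an interval $(b,b']$ of length $(D+1)t$ with $U_b=U_{b'}$ at $n^*$. Now vary $n_{b+1},\dots,n_{b'}$ freely. The space $U_b$ does not change and $\dim U_{b'}$ cannot grow, so $\hat Y_j$ stays in $U_b$ for $b<j\le b'$. Differentiate $\hat Y_j$ with respect to $n_{j_1},\dots,n_{j_l}$, where $l\ge1$ and $b<j_1<\dots<j_l<j$, and set the varied coordinates to zero. This gives
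$$\big(g_b\,[X_{j_1},[\dots,[X_{j_l},X_j]\dots]]\,g_b^{-1},\ 0\big)\in U_b.$$
The interval contains $D+1$ full periods, so all right-nested brackets of generators of lengths $2,\dots,D+1$ occur here. Those of length at most $D$ span $\mathfrak g$, so those of lengths $2,\dots,D+1$ span $\mathfrak g'$. As $\mathfrak g'$ is stable under conjugation by $G$, the assertion follows.

Let $\mathfrak n=\mathfrak g'+\{\sum_jm_jX_j:\alpha\cdot m=0\}$, where $m$ ranges over $\mathbb Q_p^k$. By the assertion, at $n^*$ we have $\{\sum_jm_jY_j:\alpha\cdot m=0\}=\mathfrak n$. Hence the differential of $\log\Phi|_P$ at $n^*$ has rank $\dim\mathfrak n$. By (4.2), $\log\Phi(P)$ lies in a single coset of $\mathfrak n$. By the inverse function theorem it contains a nonempty open part of that coset, and $f\circ\exp$ vanishes there.

Since $f\ne0$, it follows that $\mathfrak n\ne\mathfrak g$. The surjection $\mathbb Q_p^k\to\mathfrak g/\mathfrak n$, $m\mapsto\sum_jm_jX_j$, thus has kernel exactly $\{\alpha\cdot m=0\}$. So $\mathfrak n$ is the kernel of a linear form $\lambda$ with $\lambda(X_j)=\alpha_j$. The equation of the coset is a wall factor, and it divides $f$. ∎

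### 4.3 Construction of the path

*Proof of Theorem 4.2.* Each $f_j$ is nonzero on $G$, because $f_j(1)\ne0$. Let $Z\subseteq G$ be the union of the zero sets of the $\tilde f_j$. A zero of $f_j$ in $\Delta\setminus Z$ is a zero of one of its wall factors, and so lies on a wall of $f_j$. It therefore suffices to avoid $Z$.

Let $\pi(g)=\bigoplus_{l\le q}g^{\otimes l}$. The function $f_j\circ\Phi_{h,i}$ is linear in the entries of
$$\pi(\exp n_1X_{i+1})\otimes\dots\otimes\pi(\exp n_kX_{i+k}).$$
Hence it belongs to $\mathcal E_N$ for some $N$ depending only on $r,q,k$. By Lemma 4.5, its divisor $\tilde f_j\circ\Phi_{h,i}$ vanishes on no lattice hyperplane. The remaining factors are nonconstant affine functions, so $f_j\circ\Phi_{h,i}\ne0$.

By Proposition 4.4, we can fix $R$, independently of the $f_j$, such that
$$\#\{n\in[R]^k:\Phi_{h,i}(n)\in Z\}\le2^{1-k}R^{k-1}\quad\text{for all }h\in G\text{ and all }i.\tag{4.3}$$
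We put $L=kR$.

Let $G_\nu$ be the open normal subgroup of elements of $G$ congruent to $1$ modulo $p^\nu$. Since $Z$ is closed, for each $h$ there is a $\nu$ such that (4.3) holds at $h$ with $ZG_\nu$ in place of $Z$. This property depends only on $hG_\nu$ and persists when $\nu$ grows. By compactness, one $\nu$ works for all $h$. Enlarge it so that no product of at most $L$ of the $V_i$ lies in $ZG_\nu$.

Consider the finite graph with vertex set $G/G_\nu\times\mathbb Z/t$. For each $n\in[R]$ it has an edge labelled $n$ from $(hG_\nu,i)$ to $(hV_{i+1}^nG_\nu,i+1)$. Call a vertex *blocked* if one of its edges leads to a coset in $ZG_\nu$. Let $b_j(u)$ be the probability that a walk from $u$ with $j$ independent uniform labels ends at a blocked vertex. By (4.3), $b_{k-1}(u)\le2^{1-k}$ for every $u$. Define
$$\Pi(u)=\sum_{j=0}^{k-2}2^jb_j(u).$$
The average of $\Pi$ over the ends of the $R$ edges leaving $u$ is
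$$\sum_{j=0}^{k-2}2^jb_{j+1}(u)\le\tfrac12\Pi(u)+\tfrac12.$$

Thus a vertex with $\Pi<1$ is not blocked and has an edge to a vertex with $\Pi<1$. Fix one such edge for each of these vertices. The vertex $(G_\nu,0)$ has $\Pi=0$, and the chosen edges form an ultimately periodic walk from it. Expand each power $V_{i+1}^n$ along this walk into $n$ factors. No vertex of the walk is blocked, so no partial product lies in $Z$. ∎

## 5 Termination of MAPs with disequality guards

### 5.1 Multi-path affine programs (MAPs)

**Definition 5.1 (MAP with Disequality Guards).** A *command* over a field $K$ has the form
$$g(x)\neq0\ \longrightarrow\ x:=xA+b,$$
where $x\in K^d$ is a row vector, $g$ is a polynomial, $A\in K^{d\times d}$ and $b\in K^d$. A *MAP* is a finite set $\Sigma$ of commands. It repeatedly executes a nondeterministically chosen command whose guard holds, and stops when there is none.

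A conjunction of disequalities is expressed by a product, and a disjunction by several commands. Control locations are expressed by variables with values $0$ and $1$. We add a coordinate that is constantly $1$, so that from now on every assignment has the form $x:=xA$.

### 5.2 Execution and termination

For a word $w=a_1\cdots a_n$ of commands, put
$$A_w=A_{a_1}\cdots A_{a_n},\qquad g_w(x)=\prod_{i=1}^ng_{a_i}(xA_{a_1\cdots a_{i-1}}).$$
Thus a word is itself a command. It is *enabled* at $x$ if $g_w(x)\ne0$. An infinite word is enabled at $x$ if all its finite prefixes are.

**Definition 5.2 (Termination).** A set of commands *terminates* on $x$ if no infinite word over it is enabled at $x$. A *lasso* for $x$ is an enabled word $\sigma_0\sigma_1^\omega$, where $\sigma_0,\sigma_1$ are finite and $\sigma_1$ is nonempty.

Only the sequence of commands in a lasso repeats. The states need not.

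## 6 Reduction of the termination problem to the Skolem problem

**Theorem 6.1.** Let $K$ be a finitely generated field of characteristic zero, let $\Sigma$ be a finite or infinite set of commands over $K$, and let $x\in K^d$. If $\Sigma$ does not terminate on $x$, then there is a lasso for $x$.

The coefficients of a MAP and of its input generate a finitely generated field. So the theorem applies to MAPs over every field of characteristic zero. Its proof occupies Sections 6.1–6.3.

### 6.1 Reduction to a group

**Proposition 6.2.** Suppose that an infinite word is enabled at $x$. Then there are a word $\sigma$ enabled at $x$, an integer $r\ge1$, and, for $i\in\mathbb N$, nonempty words $c_i$, matrices $\gamma_i\in\mathrm{GL}_r(K)$ and polynomials $\varphi_i$ on $K^{r\times r}$, such that:

1. The word $\sigma c_{i_1}\cdots c_{i_n}$ is enabled at $x$ if and only if $\varphi_{i_l}(\gamma_{i_1}\cdots\gamma_{i_{l-1}})\ne0$ for $l=1,\dots,n$.
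2. $\varphi_i(1)\neq0$ for all $i$.
3. A polynomial over $\bar K$ that vanishes at $\gamma_i$ for infinitely many $i$ vanishes at every $\gamma_i$ and at $1$.

*Proof.* Let $\pi$ be the infinite word, and let $\pi[i,j)$ denote its factor between positions $i$ and $j$. The numbers $r_i=\min_j\operatorname{rank}A_{\pi[i,j)}$ are nondecreasing and bounded. After executing a prefix, which becomes part of $\sigma$, we may assume that they all equal $r$. The constant coordinate gives $r\geq1$.

Put $M_n=A_{\pi[0,n)}$. Among the infinite sets $J$ of indices with $\operatorname{rank}M_n=r$, choose one for which the Zariski closure of $\{M_n:n\in J\}$ is minimal. Then:

$(*)$ A polynomial that vanishes at $M_n$ for infinitely many $n\in J$ does so for all $n\in J$.

Fix $n_0\in J$, and choose $n_1>n_0$ such that the word $e=\pi[n_0,n_1)$ has $\operatorname{rank}A_e=r$. The matrix $M_{n_1}=M_{n_0}A_e$ also has rank $r$, so it has the same row space as $A_e$. Choose $Q$ such that the rows of $U=QM_{n_1}$ are a basis of this space. The equation
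$$QMA_e=\kappa(M)\,U$$
defines a linear map $\kappa$ from $d\times d$ matrices to $r\times r$ matrices, and $\kappa(M_{n_0})=1$.

Put $\sigma=\pi[0,n_1)$ and write $xM_{n_1}=zU$. For $n\in J$ with $n\ge n_1$, define
$$c_n=\pi[n_1,n)\,e,\qquad\gamma_n=\kappa(M_n),\qquad\varphi_n(h)=g_{c_n}(zhU).$$
Thus $c_n$ follows $\pi$ up to position $n$ and then replays $e$. We have $UA_{c_n}=QM_nA_e=\gamma_nU$, which gives property 1.

The polynomial $M\mapsto g_e(xM)\det\kappa(M)$ is nonzero at $M_{n_0}$. By $(*)$ it is nonzero at $M_n$ for almost all $n\in J$. For these $n$, the matrix $\gamma_n$ is invertible and $\varphi_n(1)\ne0$. Keep only these indices and renumber them. Property 3 follows from $(*)$. ∎

From now on we treat the $c_i$ as *letters*. Let $\Gamma$ be the group generated by the $\gamma_i$, and let $H$ be its Zariski closure in $\mathrm{GL}_r(\bar K)$. For $w=c_{i_1}\cdots c_{i_n}$, put
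$$\gamma_w=\gamma_{i_1}\cdots\gamma_{i_n},\qquad \varphi_w(h)=\prod_l\varphi_{i_l}(h\gamma_{i_1}\cdots\gamma_{i_{l-1}}).$$
We say that $w$ is *enabled* at $h\in\Gamma$ if $\varphi_w(h)\ne0$. An element is *reachable* if it equals $\gamma_w$ for some $w$ enabled at $1$. By property 1, it suffices to find an ultimately periodic word enabled at a reachable element.

**Lemma 6.3.** The group $H$ is connected, and the reachable elements are dense in it.

*Proof.* By property 3, the closure of $\{\gamma_i\}$ is irreducible and contains $1$. It therefore lies in the identity component of $H$, so $H$ is connected.

If $w$ is enabled at $1$, then by properties 2 and 3 so is $c_iw$ for almost all $i$. By property 3 again, the closure of the reachable set is stable under left multiplication by every $\gamma_i$. It thus contains the closure of the monoid generated by the $\gamma_i$, which is $H$. ∎

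Let $\mathcal P$ be the set of polynomials over $K$ that do not vanish identically on $H$. It is countable, it is closed under products and under translations by $\Gamma$, and it contains every $\varphi_w$. Enumerate it as $\psi_1,\psi_2,\dots$.

Call a sequence $(h_j)$ *generic* if all its terms are reachable and each $\psi\in\mathcal P$ is nonzero at almost all of them. By Lemma 6.3 such sequences exist: choose $h_j$ with $(\psi_1\cdots\psi_j)(h_j)\neq0$.

### 6.2 Characterization of the walls

For a finite set $B$ of letters, let $\Gamma_B$ be the group generated by their matrices. Once a finite set $B_0$ is fixed, we call a group *admissible* if it has finite index in $\Gamma_B$ for some finite $B\supseteq B_0$. We now show that the walls of all admissible groups can be located in one finite-dimensional space.

**Lemma 6.4.** There are a finite nonempty set $B_0$ and a closed connected subgroup $N_0\supseteq[H,H]$ with the following properties.

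1. The image $\bar\Gamma$ of $\Gamma$ in $H/N_0$ has finite rank $s$. We write $\rho\colon\Gamma\to\bar\Gamma\otimes\mathbb Q\cong\mathbb Q^s$ for the natural map.
2. Every admissible $\Delta$ is dense in $H$, and $\rho(\Delta)$ spans $\mathbb Q^s$.
3. If $\Delta$ is admissible and $\lambda\colon\Delta\to\mathbb Z$ is a nonzero homomorphism, then the closure of $\ker\lambda$ contains $N_0$. If this closure is not $H$, then $\lambda=\ell\circ\rho$ for a rational linear form $\ell$.

*Proof.* The identity component of $\overline{\Gamma_B}$ grows with $B$, so it equals a fixed group $H'$ for all large $B$. This group is normalized by $\Gamma$ and hence normal in $H$. The images of the $\Gamma_B$ in $H/H'$ are finite. They consist of matrices over a fixed finite extension of $K$, so their orders are bounded by Theorem 3.2(2). The image of $\Gamma$ is therefore finite, and connectedness gives $H'=H$. Thus $\Gamma_B$ is dense for all large $B$.

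Let $\mathcal N_B$ be the set of closed connected subgroups $N\supseteq[H,H]$ such that the image of $\Gamma_B$ in $H/N$ has rank at most $1$. Let $N_B$ be the identity component of their intersection. It grows with $B$, so it equals a fixed group $N_0$ for all large $B$.

By descent on dimension, $N_B$ is the identity component of an intersection of at most $\dim H$ members of $\mathcal N_B$. Hence for all large $B$ the image of $\Gamma_B$ in $H/N_0$ has rank at most $\dim H$. This proves part 1. Choose $B_0$ so large that the statements above hold for all $B\supseteq B_0$ and that $\rho(\Gamma_{B_0})$ spans $\mathbb Q^s$. This gives part 2.

For part 3, let $\Delta$ have finite index in $\Gamma_B$, and let $N$ be the identity component of $\overline{\ker\lambda}$. It contains $[H,H]$, because $\ker\lambda\supseteq[\Delta,\Delta]$. The image of $\ker\lambda$ in $H/N$ is finite, so $N\in\mathcal N_B$ and $N\supseteq N_0$.

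Finally, suppose that some $\delta\in\Delta$ has $\rho(\delta)=0$ and $\lambda(\delta)\ne0$. A positive power of $\delta$ lies in $N_0$. So $\overline{\ker\lambda}$ contains a subgroup of finite index in $\Delta$, and equals $H$. If there is no such $\delta$, then $\lambda$ factors through $\rho$. ∎

We regard $\rho$ as a map to $\mathbb R^s$, and call $\rho(\gamma_w)$ the *effect* of the word $w$.

**Lemma 6.5.** For each $\varphi\in\mathcal P$ there is a finite set $\mathcal H(\varphi)$ of rational affine hyperplanes in $\mathbb R^s$ with the following property. Let $\Delta$ be admissible, let $\lambda\colon\Delta\to\mathbb Z$ be a nonzero homomorphism, and let $\gamma\in\Gamma$. If $\varphi$ vanishes on $\gamma\ker\lambda$, then $\rho(\gamma)$ lies on a member of $\mathcal H(\varphi)$.

*Proof.* The cosets of $N_0$ on which $\varphi$ vanishes form a proper closed subset of $H/N_0$. Choose a nonzero regular function $\varphi_0$ on $H/N_0$ that vanishes on this subset.

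The group $H/N_0$ is a product of copies of $\mathbb G_a$ and $\mathbb G_m$. On $\Gamma$, its additive coordinates are $\mathbb Q$-linear functions of $\rho$. Hence
$$\varphi_0(\gamma)=\sum_{\chi\in\mathcal X}P_\chi(\rho(\gamma))\,\chi(\gamma)\qquad(\gamma\in\Gamma),$$
where $\mathcal X$ is a finite nonempty set of algebraic characters and the $P_\chi$ are nonzero polynomials over $\bar K$. Each $\chi(\Gamma)$ has finite rank and lies in a finite extension of $K$, so it is finitely generated by Theorem 3.2(3). For $\chi\ne\chi'$, density and connectedness imply that $\chi/\chi'$ has infinite image on $\Gamma$. It therefore induces a nonzero linear map $\omega_{\chi,\chi'}\colon\mathbb Q^s\to\bar K^*\otimes\mathbb Q$. Fix $\chi_0\in\mathcal X$.

Now let $\varphi$ vanish on $\gamma\ker\lambda$. Then $\ker\lambda$ is not dense. By Lemma 6.4, $\lambda=\ell\circ\rho$, the group $\rho(\ker\lambda)$ spans $\ker\ell$, and $\varphi_0$ vanishes on $\gamma\ker\lambda$. Let $\mathcal C\subseteq\mathcal X$ consist of the characters that agree with $\chi_0$ on $\ker\lambda$. Independence of characters gives
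$$\sum_{\chi\in\mathcal C}(\chi/\chi_0)(\gamma)\,P_\chi(\rho(\gamma)+y)=0\qquad\text{for all }y\in\ker\ell.\tag{6.1}$$
There are finitely many possible sets $\mathcal C$, and we treat each separately.

If $\mathcal C=\{\chi_0\}$, then $P_{\chi_0}$ vanishes on the hyperplane $\rho(\gamma)+\ker\ell$. A nonzero polynomial vanishes on only finitely many hyperplanes.

Otherwise $\ker\ell=\ker\omega_{\chi,\chi_0}$ for every $\chi\in\mathcal C\setminus\{\chi_0\}$, so $\mathcal C$ determines $\ker\ell$. The image of $\Gamma$ under $(\chi/\chi_0)_{\chi\in\mathcal C}$ is finitely generated of rank one. Write it as the product of a finite group and an infinite cyclic group $\langle\eta\rangle$. Rescale $\ell$ so that every $\gamma\in\Gamma$ has image $\zeta\eta^n$, with $\zeta$ in the finite group and $n=\ell(\rho(\gamma))$.

Choose rational vectors $w$ and $y_0$ with $\ell(w)=1$ and $\ell(y_0)=0$, such that $P_{\chi_0}(nw+y_0)$ is a nonzero polynomial in $n$. All these choices depend only on $\mathcal C$. From (6.1) we obtain
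$$\sum_{\chi\in\mathcal C}\zeta_\chi\,P_\chi(nw+y_0)\,\eta_\chi^n=0.$$
No quotient $\eta_\chi/\eta_{\chi'}$ with $\chi\neq\chi'$ is a root of unity. By Theorem 3.1, there are finitely many solutions $n$ for each $\zeta$. Hence $\ell(\rho(\gamma))$ takes finitely many values. ∎

### 6.3 Steering an execution

Let $C\subseteq\mathbb R^s$ be the convex cone generated by the effects of the letters. It spans $\mathbb R^s$, so its interior $C^\circ$ is nonempty. The case $s=0$, where $C^\circ=\{0\}$, is included below. For $v\in\mathbb R^s$ and $\eta>0$, consider the open convex cone
$$\Theta(v,\eta)=\{\tau(v+z):\tau>0,\ |z|<\eta\}.$$
In the next proposition it is essential that $\mathcal L$ does not depend on $\eta$ or $\psi$.

**Proposition 6.6.** For each $v\in C$ there is a finite set $\mathcal L$ of nonzero rational linear forms with the following property. For all $\eta>0$ and $\psi\in\mathcal P$, there are $\psi'\in\mathcal P$, a number $M$, and finitely many nonempty words, called *blocks*, with effects in $\Theta(v,\eta)$, such that the following holds. For each $h\in\Gamma$ with $\psi'(h)\ne0$, there is an ultimately periodic sequence of blocks $w_1,w_2,\dots$ for which the elements $h^{(n)}=h\gamma_{w_1\cdots w_n}$, $n\ge0$, satisfy:

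1. If $|\ell(\rho(h^{(n)}))|>M$ for all $\ell\in\mathcal L$, then $w_{n+1}$ is enabled at $h^{(n)}$.
2. If $\rho(h^{(n)})$ lies on no member of $\mathcal H(\psi)$, then $\psi(h^{(n)})\ne0$.

*Proof.* Choose a finite $B\supseteq B_0$ such that $v$ is a nonnegative combination of the effects of its letters. Let $\mathcal L$ contain the linear part of one equation for each hyperplane in $\bigcup_{b\in B}\mathcal H(\varphi_b)$.

Given $\eta$, let $S$ be the semigroup of matrices of the nonempty words over $B$ with effect in $\Theta(v,\eta)$. Rounding the coefficients of a large multiple of $v$ shows that $S\ne\emptyset$. If $\gamma\in S$ and $b\in B$, then $\gamma^m\gamma_b\in S$ for large $m$. Hence $S$ generates the group $\Gamma_B$.

By Theorem 3.2(1), embed $K$ in some $\mathbb Q_p$, with $p$ odd, so that $\Gamma_B\subseteq\mathrm{GL}_r(\mathbb Z_p)$. Let $\Delta$ be the kernel of reduction modulo $p^2$ on $\Gamma_B$. It is admissible, finitely generated, and normal in $\Gamma_B$.

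A subsemigroup of a finite group is a subgroup, so $S$ maps onto $\Gamma_B/\Delta$. Choose a transversal $T\subseteq S$. By Schreier's lemma, $\Delta$ is generated by its elements of the form $\tau\gamma\tau'^{-1}$ with $\tau,\tau'\in T$ and $\gamma\in S$. If $\tau''\in T$ represents the inverse of $\tau'$, then
$$\tau\gamma\tau'^{-1}=(\tau\gamma\tau'')(\tau'\tau'')^{-1},$$
and both bracketed elements lie in $S\cap\Delta$. Therefore finitely many $V_1,\dots,V_t\in S\cap\Delta$ generate $\Delta$. We take the corresponding words as blocks.

For $h\in\Gamma$, consider the polynomials
$$g\mapsto\psi(hg),\qquad g\mapsto\varphi_b(hg\gamma_u),$$
where $ub$ ranges over the prefixes of blocks, $b$ being a letter. Their number and degrees are bounded independently of $h$, so Theorem 4.2 provides a single $L$. Let $\psi'(h)$ be the product of their values at all products $g$ of at most $L$ of the $V_i$. Then $\psi'\in\mathcal P$. When $\psi'(h)\ne0$, Theorem 4.2 gives the sequence of blocks.

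If $\psi(h^{(n)})=0$, then $\psi$ vanishes on some coset $h^{(n)}\ker\lambda$, and Lemma 6.5 gives part 2.

If $w_{n+1}$ is not enabled at $h^{(n)}$, then $\varphi_b(h^{(n)}\gamma_u)=0$ for one of its prefixes $ub$. So $\varphi_b$ vanishes on some set $h^{(n)}(\ker\lambda)\gamma_u$. This set equals $h^{(n)}\gamma_u\ker\lambda'$, where $\lambda'(\delta)=\lambda(\gamma_u\delta\gamma_u^{-1})$. By Lemma 6.5, $\rho(h^{(n)})+\rho(\gamma_u)$ lies on a member of $\mathcal H(\varphi_b)$. There are finitely many prefixes $u$, so part 1 holds for a suitable $M$. ∎

We now describe how a generic sequence escapes to infinity. An *expansion of order $m$* of a generic sequence $(h_j)$ is a formula
$$\rho(h_j)=\sum_{i=1}^mt_{i,j}u_i+t_{m+1,j}\,(v+o(1))\qquad(j\to\infty)\tag{6.2}$$
in which:

- $u_1,\dots,u_m\in\mathbb R^s$ and $v\in C^\circ$;
- each $t_{i,j}\to+\infty$, and $t_{i+1,j}/t_{i,j}\to0$;
- no nonzero rational linear form vanishes on all of $u_1,\dots,u_m,v$.

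**Lemma 6.7.** Some generic sequence has an expansion.

*Proof.* Start with any generic sequence. After passing to a subsequence,
$$\rho(h_j)=\sum_{i\le m}t_{i,j}u_i+O(1)$$
for some $0\le m\le s$, with scales as above. Indeed, if the sequence is unbounded, take a limit direction $u_1$ along which it tends to infinity, and repeat with the projection orthogonal to $u_1$.

Choose $v\in C^\circ$ on which no nonzero rational linear form vanishes. Choose words $w_n$ with effect $nv+O(1)$. For fixed $n$ and almost all $j$, the word $w_n$ is enabled at $h_j$ and $(\psi_1\cdots\psi_n)(h_j\gamma_{w_n})\ne0$. If $n=n(j)$ tends to infinity slowly enough, then $(h_j\gamma_{w_{n(j)}})$ is generic and has an expansion with $t_{m+1,j}=n(j)$. ∎

**Lemma 6.8.** If some generic sequence has an expansion of order $m\ge1$, then some generic sequence has an expansion of order $m-1$.

*Proof.* Let (6.2) be given, and take $\mathcal L$ for $v$ from Proposition 6.6. Choose $\varepsilon>0$ such that:

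- $\varepsilon|\ell(v)|<|\ell(u_m)|$ for every $\ell\in\mathcal L$ with $\ell(u_m)\ne0$;
- no nonzero rational linear form vanishes on all of $u_1,\dots,u_{m-1},u_m+\varepsilon v$.

The second condition excludes at most one $\varepsilon$ for each rational form, so this choice is possible.

Fix $\psi\in\mathcal P$, and then a sufficiently small $\eta>0$. For almost all $j$ we have $\psi'(h_j)\ne0$, so Proposition 6.6 gives a sequence of blocks from $h_j$. Write the effect of each block as $\tau(v+z)$ with $\tau>0$ and $|z|<\eta$. The first $n$ blocks then have total effect $\tau_n(v+z_n)$, where $|z_n|<\eta$ and the increments of $\tau_n$ come from a fixed finite set of positive numbers. Stop at the first $n$ with $\tau_n\ge\varepsilon t_{m,j}$.

We claim that for every $\ell\in\mathcal L$, the number $|\ell(\rho(h_j^{(n)}))|$ tends to infinity with $j$, uniformly in $n$ up to the stopping time. There are three cases.

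1. If $\ell(u_i)\ne0$ for some $i<m$, then the term with the least such $i$ dominates.
2. If the least $i$ with $\ell(u_i)\neq0$ is $m$, then the number is at least
$$t_{m,j}\big(|\ell(u_m)|-\varepsilon|\ell(v)|-\varepsilon\eta\|\ell\|-o(1)\big),$$
which tends to infinity when $\eta$ is small.
3. If $\ell$ vanishes on all $u_i$, then $\ell(v)\ne0$. For small $\eta$ and large $j$, both $\ell(\rho(h_j))$ and $\ell(v+z_n)$ have the sign of $\ell(v)$. So the number is at least $|\ell(\rho(h_j))|$, which tends to infinity.

By Proposition 6.6(1), for large $j$ all these blocks are enabled, and the final element $h_j'$ is reachable. It satisfies
$$\rho(h_j')=\sum_{i<m}t_{i,j}u_i+t_{m,j}(u_m+\varepsilon v+z'_j),\qquad|z'_j|\le2\varepsilon\eta.$$
If $\eta$ is small in terms of $\mathcal H(\psi)$, then the second condition on $\varepsilon$ shows that this point lies on no member of $\mathcal H(\psi)$ for large $j$. Hence $\psi(h_j')\ne0$.

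Apply this construction with $\psi=\psi_1\cdots\psi_q$ and $\eta\le1/q$, and let $q=q(j)$ tend to infinity slowly. We obtain a generic sequence $(h'_j)$ with $z_j'\to0$.

It remains to put the last direction into $C^\circ$. Let $F$ be the span of $u_1,\dots,u_{m-1}$. Since $\rho(h_j)\in C$, dividing (6.2) by $t_{m,j}$ shows that $u_m$ lies in the closure of $C+F$. As $\varepsilon v\in C^\circ$, it follows that
$$u_m+\varepsilon v=v'+\sum_{i<m}a_iu_i$$
for some $v'\in C^\circ$ and real numbers $a_i$. Replacing $t_{i,j}$ by $t_{i,j}+a_it_{m,j}$ for $i<m$ gives an expansion of order $m-1$ with last direction $v'$. ∎

*Proof of Theorem 6.1.* By Lemmas 6.7 and 6.8, there is a generic sequence with $\rho(h_j)=t_j(v+o(1))$, where $t_j\to\infty$, $v\in C^\circ$, and no nonzero rational linear form vanishes at $v$.

Apply Proposition 6.6 with $\psi=1$, and with $\eta$ so small that each $\ell\in\mathcal L$ has the sign of $\ell(v)$ throughout $\Theta(v,\eta)$. For large $j$ we have $\psi'(h_j)\ne0$, and each $\ell(\rho(h_j))$ has that sign and absolute value greater than $M$. Blocks only increase these absolute values. So the whole ultimately periodic sequence of blocks is enabled at the reachable element $h_j$. By Proposition 6.2(1), this yields a lasso for $x$. ∎

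### 6.4 The algorithm

**Algorithm 1.** *Input:* a MAP $\Sigma$ over $\mathbb Q$ and $x\in\mathbb Q^d$. For $n=1,2,\dots$:

1. Compute the set $W_n$ of words of length $n$ that are enabled at $x$.
2. If $W_n=\emptyset$, return "terminating".
3. For each $w\in W_n$ and each factorization $w=\sigma_0\sigma_1$ with $\sigma_1$ nonempty, ask a Skolem oracle whether
$$m\mapsto g_{\sigma_1}(xA_{\sigma_0}A_{\sigma_1}^m)$$
has a zero $m\geq0$. If it has none, return "non-terminating".

**Theorem 6.9.** Termination of a MAP with rational coefficients on a rational input is Turing equivalent to the Skolem problem.

*Proof.* The sequence in step 3 is linear in the entries of the $m$-th power of a direct sum of tensor powers of $A_{\sigma_1}$. A linear recurrence for it is therefore computable. It has no zero exactly when $\sigma_0\sigma_1^\omega$ is a lasso, so both answers are correct. If the program terminates, then some $W_n$ is empty by König's lemma. Otherwise step 3 eventually succeeds, by Theorem 6.1.

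Conversely, a linear recurrence sequence can be written as $xA^mu$ for a column vector $u$. It has a zero if and only if the single command $xu\ne0\to x:=xA$ terminates on $x$. ∎

*Remark.* If all matrices of the MAP are upper triangular, then the sequences in step 3 have rational characteristic roots. After separating even and odd $m$, a dominant-root estimate decides whether they vanish. For such programs no oracle is needed.

## 7 Extensions and applications

Theorem 6.1 allows infinitely many commands. We may therefore cut an execution at any infinite set of positions and use the pieces as commands. Both extensions below rest on this.

### 7.1 Recursion and nondeterministic assignments

**Definition 7.1 (Recursive Affine Program).** Such a program consists of finitely many procedures. Each has local variables $x\in\mathbb R^d$ and a finite control-flow graph with an entry node and an exit node. Each edge carries one of the following:

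1. a command, as in Definition 5.1;
2. an assignment $x_i:={?}$ of an arbitrary real value;
3. a call $x:=\beta(x,P(\alpha(x)))$, where $\alpha,\beta$ are affine, and the procedure $P$ starts with the values $\alpha(x)$ and returns its variables at its exit node.

All coefficients are rational. The program *terminates* on an input if no infinite run starts from the entry of the main procedure with these values.

Global variables can be passed as arguments and results. A configuration is a stack of frames. A step executes an edge of the first two kinds, pushes a frame, or pops one.

**Theorem 7.2.** Termination of a recursive affine program on a rational input is Turing equivalent to the Skolem problem. Termination on all inputs in $\mathbb R^d$, or in a rationally defined affine subspace of it, is Turing reducible to the Skolem problem.

*Proof.* The second statement follows from the first, by generating the input with initial nondeterministic and affine assignments. The Skolem problem reduces to termination by Theorem 6.9. We prove the converse reduction.

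A *path* is a sequence of steps that respects the control flow and the stack, with guards ignored. Execute it symbolically, using a fresh indeterminate for each nondeterministic assignment. Every value is then an affine function of these indeterminates, and every guard becomes a polynomial in them, all with rational coefficients.

Call the path *feasible* if none of these polynomials is zero. A finite or infinite path is followed by a real run exactly when it is feasible, since we may choose algebraically independent values. The finite feasible paths form a computable, finitely branching tree. The program terminates if and only if this tree is finite.

Now regard the indeterminates as independent random variables, uniform on $[0,1]$. A real polynomial $P$ in them is nonzero if and only if $\mathbb E[P^2]\ne0$. Let $D$ bound the degrees of the guards in the program text. To the values $x$ of the top frame, associate the rational vector of moments
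$$\mu=(\mathbb E[x^\beta])_{|\beta|\le2D}.$$

A *cycle* at a node $q$ is a nonempty finite path that starts with the top frame at $q$, never pops that frame, and ends with the top frame at $q$. The stack may have grown. Any concatenation of cycles at $q$ is again a path.

All values computed during a cycle are affine functions of the initial top values $x$ and of fresh variables independent of $x$. Hence the cycle transforms $\mu$ by a computable rational linear map. Likewise, for each guard $P$ along the cycle, $\mathbb E[P^2]$ is a computable rational linear form in $\mu$. Taking the product of these forms as its guard, the cycle becomes a command on $\mu$ over $\mathbb Q$.

Consider an infinite feasible path. It has infinitely many positions whose top frame is never popped: in any suffix, take a position of minimal stack height. Infinitely many of these positions have the same top node $q$. So the path is a finite prefix followed by infinitely many cycles at $q$. Apply Theorem 6.1 to these cycles, starting from the moment vector after the prefix. We obtain a feasible path $\sigma_0\sigma_1^\omega$ in which $\sigma_1$ is a cycle.

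Given a finite feasible path $\sigma_0$ and a cycle $\sigma_1$ at its last node, feasibility of $\sigma_0\sigma_1^\omega$ is one Skolem query, as in Theorem 6.9. We enumerate these pairs while exploring the tree. Exactly one of the two searches succeeds. ∎

**Corollary 7.3.** If the Skolem problem is decidable, as announced in [2, 15], then all the termination problems of Theorems 6.9 and 7.2 are decidable.

### 7.2 Fairness constraints

**Corollary 7.4.** Let $\Sigma$ be a MAP over a field of characteristic zero, and let $\mathcal F\subseteq\Sigma^\omega$ be $\omega$-regular. If some word of $\mathcal F$ is enabled at $x$, then $\mathcal F$ contains a lasso for $x$.

*Proof.* Take an accepting run of a Büchi automaton for $\mathcal F$ on the enabled word. Cut it at the visits to an accepting state that occurs infinitely often. Apply Theorem 6.1 to the pieces between consecutive visits, starting at the first visit. The initial piece followed by any infinite concatenation of these pieces is accepted. ∎

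### 7.3 Limits of the results

Equality guards cannot be added, since together with disequalities they simulate counter machines. Nor can Corollary 7.3 be realized by a primitive recursive algorithm. A reset Petri net is a MAP built from increments, resets and the commands $x_i\ne0\to x_i:=x_i-1$, and termination of reset nets is Ackermann-hard [23].

## 8 Conclusions

We proved that, in characteristic zero, every non-terminating input of a multi-path affine program with polynomial disequality guards has a lasso. For rational data, termination is consequently Turing equivalent to the Skolem problem, even with recursion and nondeterministic real assignments. Together with [20], and granting the decidability of the Skolem problem, this settles termination on a given rational input for multi-path affine programs with algebraic tests. Equalities alone are decidable, disequalities alone are decidable, and their combination is not.

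Our proof gives no explicit bound on the length of a lasso, and it would be interesting to obtain one. It also leaves open the case of arbitrary polynomial assignments. The descent on rank has a natural analogue there, but the $p$-adic interpolation of Section 4 is not available in general.

## References

1. S. Almagor, N. Cohen, G. A. Pérez, M. Shirmohammadi and J. Worrell, *Coverability in 1-VASS with disequality tests*, CONCUR 2020.
2. F. Baccetti, *The Skolem problem in arbitrary order and positivity for simple recurrences*, arXiv:2612.33319.
3. A. M. Ben-Amram, S. Genaim, J. Ouaknine and J. Worrell, *Termination analysis of linear-constraint programs*, arXiv:2509.06752.
4. G. Binyamini and D. Novikov, *The Pila–Wilkie theorem for subanalytic families: a complex analytic approach*, Compos. Math. 153 (2017).
5. E. Bombieri and J. Pila, *The number of integral points on arcs and ovals*, Duke Math. J. 59 (1989).
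6. A. Borel, *Linear Algebraic Groups*, 2nd ed., Springer, 1991.
7. S. Bosch, U. Güntzer and R. Remmert, *Non-Archimedean Analysis*, Springer, 1984.
8. A. R. Bradley, Z. Manna and H. B. Sipma, *Termination of polynomial programs*, VMCAI 2005.
9. J. W. S. Cassels, *An embedding theorem for fields*, Bull. Austral. Math. Soc. 14 (1976).
10. R. Dong, *Termination of linear loops under commutative updates*, arXiv:2302.01003.
11. C. Dufourd, A. Finkel and Ph. Schnoebelen, *Reset nets between decidability and undecidability*, ICALP 1998.
12. A. Gupta, T. A. Henzinger, R. Majumdar, A. Rybalchenko and R.-G. Xu, *Proving non-termination*, POPL 2008.
13. D. R. Heath-Brown, *The density of rational points on curves and surfaces*, Ann. of Math. 155 (2002).
14. E. Hrushovski, J. Ouaknine, A. Pouly and J. Worrell, *Polynomial invariants for affine programs*, LICS 2018.
15. W. Jian and K. He, *Decidability of the Skolem problem for integer linear recurrence sequences*, arXiv:2612.20482.
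16. A. J. Krener, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control 12 (1974).
17. C. Lech, *A note on recurring series*, Ark. Mat. 2 (1953).
18. J. Leroux, M. Praveen and G. Sutre, *Hyper-Ackermannian bounds for pushdown vector addition systems*, CSL-LICS 2014.
19. Y. Li and M. Ying, *(Un)decidable problems about reachability of quantum systems*, arXiv:1401.6249.
20. Y. Li, N. Zhan, M. Chen, H. Lu, G. Wu and J.-P. Katoen, *On termination of polynomial programs with equality conditions*, arXiv:1510.05201.
21. M. Müller-Olm and H. Seidl, *Computing polynomial program invariants*, Inform. Process. Lett. 91 (2004).
22. J. Pila, *Density of integral and rational points on varieties*, Astérisque 228 (1995).
23. Ph. Schnoebelen, *Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets*, MFCS 2010.
24. A. Tiwari, *Termination of linear programs*, CAV 2004.
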